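\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}

\title{Identifying Language-Controlled Causal Components\\ with Likelihood Ratios and Connectedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A world model can recombine its latent components only if training has separated them. \citet{wang2025} guarantee this separation when each component is controlled by its own part of a language instruction: under a rank condition, the component is determined up to an invertible map. Their proof, like those of its predecessors, differentiates a change-of-variables formula and solves for the Jacobian of the unknown map between two models. We give a simpler proof of the full theorem that never computes this Jacobian. Fixing the estimated component fixes the likelihood ratios between words. The rank condition makes the true component an isolated solution of these constraints, so it cannot move either. A closed-and-open argument then shows that the resulting map is globally invertible, a point left implicit in the original proof. With invariance of domain in place of the inverse function theorem, the same proof covers mixing functions that are only homeomorphisms.
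\end{abstract}

\section{Introduction}

Model-based reinforcement learning describes observations through a learned latent state. For transfer between tasks, it helps if this state splits into reusable parts. An agent trained on \textit{open drawer} and \textit{close window} should be able to attempt \textit{close drawer} by combining a verb component with an object component. Fitting the observations does not by itself produce such a split, because many latent descriptions explain the same data.

The WM3C framework of \citet{wang2025} uses language to remove this ambiguity. Its main theorem identifies an $n$-dimensional latent component when $n+1$ values of the controlling word affect its transition density in sufficiently different ways. The proof follows a route established in non-linear independent component analysis \citep{li2023,zheng2023,sun2024}. One writes the true latents as a function of the estimated ones, differentiates an identity between log densities, and assembles a linear system that forces a block of the Jacobian to vanish. This yields infinitesimal information, which must still be converted into a global invertible map.

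This raises a question: \textit{can the global conclusion be reached directly?} We show that it can. Each model partitions the observations into connected slices on which its component is constant, and identifiability says that the two partitions agree. We compare the slices themselves, using a classical likelihood-ratio identity \citep{lehmann1950} and the fact that a connected set with an isolated point is a single point. The complete proof is in Appendices~\ref{app:prop} and~\ref{app:thm}. It uses no earlier identifiability result.

\section{World Models with Language-Controlled Components}

We first describe the model and the idea of the proof. We then state the theorem and two consequences of the argument.

\subsection{Motivation and Intuitions}\label{sec:model}

In the model of \citet{wang2025}, an instruction has language components $l_1,\dots,l_m$, whose values we call \emph{words}. The image and reward $x_t=[o_t,r_t]$ are generated by
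\begin{equation}\label{eq:model}
x_t=g(s_t,\epsilon_t),\qquad s_t=(c_{1,t},\dots,c_{m,t})\in\R^d,\qquad
c_{i,t}\sim p(\,\cdot\mid l_i,s_{t-1},a_{t-1}).
\end{equation}
Here $a_{t-1}$ is the previous action, and the components $c_{i,t}\in\R^{n_i}$ are drawn independently given the instruction and the past. The noise $\epsilon_t$ is independent of the state, the instruction and the past. We take it to have full support in a connected smooth manifold $E$ without boundary, such as $\R^e$, or a point when there is no noise. Additive noise that cannot be recovered from $x_t$ is treated in Appendix~\ref{app:readings}.

An \emph{estimated model} is a second model of the form~\eqref{eq:model}, marked with hats. Fix an index $i$ and put $n=n_i$. A \emph{context} specifies the words $l_j$ for $j\ne i$, the previous action, and the corresponding previous states $s_{t-1},\hat s_{t-1}$ of the two models. The models \emph{match} in a context if they give $x_t$ the same law $\mu_u$ for each word $l_i=u$ under consideration.

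Within a context, write $p_u$ for the density of $c=c_{i,t}$. Collect the other components and the noise in a variable $z\in Z=\R^{d-n}\times E$. Then $z$ is independent of $c$, and its law $Q$ does not depend on $u$. When $g$ and $\hat g$ are bijections onto the observation space $\X$, we regard $c$ and $\hat c$ as functions on $\X$. Their level sets are the \emph{true} and \emph{estimated slices},
\[
F_b=\{c=b\}=g(\{b\}\times Z),\qquad
\hat F_y=\{\hat c=y\}=\hat g(\{y\}\times\hat Z).
\]

\begin{prop}\label{prop:ratio}
\textnormal{(Proportional Likelihoods).}
Suppose that the models match, $g$ and $\hat g$ are homeomorphisms onto $\X$, the densities $p_u,\hat p_u$ are continuous, and $Q$ has full support. Then, for all words $u,w$,
\begin{equation}\label{eq:ratio}
p_u(c)\,\hat p_w(\hat c)=p_w(c)\,\hat p_u(\hat c)\qquad\text{everywhere on }\X.
\end{equation}
\end{prop}

Intuitively, the odds that an observation came from \textit{open} rather than \textit{close} are determined by the data, and each model computes them from its verb component alone. As we move along an estimated slice, these odds stay fixed. If every small change in the true verb component changes the odds between some pair of words, that component must stay fixed too.

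\subsection{Identifiability Theory}

\begin{definition}
\textnormal{(Block-wise Identifiability).}
The component $c_i$ is block-wise identifiable if every matching estimated model satisfies $c_i=h_i(\hat c_i)$ for some invertible $h_i:\R^{n_i}\to\R^{n_i}$.
\end{definition}

As in \citet{wang2025}, the estimated component has dimension $n_i$, and $\hat g$ satisfies Assumption~1 below with the same $\X$, so that $g^{-1}\circ\hat g$ is defined and invertible. Of the estimated transition densities we require only continuity.

\begin{thm}[\citealp{wang2025}, Theorem 1]\label{thm:main}
In the model~\eqref{eq:model}, the component $c_i$ is block-wise identifiable provided the following hold in the context where the models are matched.
\begin{enumerate}
\item The mixing function $g$ is a $C^1$ diffeomorphism onto a manifold $\X$.
\item Each transition density of $s_t$ vanishes only on a Lebesgue null set.
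\item Each coordinate of $s_t$ has a differentiable conditional density.
\item The coordinates of $s_t$ are conditionally independent. In particular, $p_u(b)=\prod_{j=1}^n p_{u,j}(b_j)$.
\item For every $b\in C_i$ there are words $u_0,\dots,u_n$ for which the matrix
\[
M(b)=\left[\frac{\partial\log p_{u_k,j}(b_j)}{\partial b_j}
-\frac{\partial\log p_{u_0,j}(b_j)}{\partial b_j}\right]_{k,j=1}^{n}
\]
is defined and invertible. Here $C_i$ is $\R^n$ or any dense subset of it.
\end{enumerate}
\end{thm}

The words in Assumption~5 may depend on $b$, and no rank condition is placed on the other components. Allowing $C_i$ to be dense covers the case where the condition fails on a null set. We state Assumption~2 for the transition densities because the original proof takes their logarithms. It can also be read as a condition on the marginal density of the state, and Appendix~\ref{app:readings} proves the theorem under that reading as well.

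The proof has two steps. Proposition~\ref{prop:ratio} and Assumption~5 place each estimated slice inside a true slice. The two slices are closed connected manifolds of the same dimension, so they are equal.

\subsection{Identifying Composable World Models}

\textbf{Allowing non-smooth mixing.} Smoothness of the mixing functions is used only to show that one slice is open in another. This also holds without smoothness, so the theorem extends to decoders such as invertible leaky-ReLU networks.

\begin{corollary}\label{cor:homeo}
Theorem~\ref{thm:main} remains true if $g$ and $\hat g$ are only homeomorphisms onto $\X$.
\end{corollary}

\textbf{Identifying all components with one model.} \citet{wang2025} count $1+\sum_i n_i$ tasks when components are estimated by separate models, and $1+\prod_i n_i$ tasks for a single model. Since one context per component suffices, the additive count also applies to a single model.

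\begin{corollary}\label{cor:tasks}
Fix the previous states and action, and let Assumptions 1--4 hold. Suppose that, for each $i$, one list of words $l_{i,0},\dots,l_{i,n_i}$ satisfies Assumption~5 throughout $C_i$. Consider the task $(l_{1,0},\dots,l_{m,0})$ and the $\sum_i n_i$ tasks obtained by replacing one of its words by another from the same list. Any estimated model that matches these tasks identifies all $m$ components.
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}.

\section{Conclusion}

Block-wise identifiability in WM3C follows from the geometry of the sets on which likelihood ratios are constant. The rank condition isolates the true component, and connectedness makes the true and estimated slices coincide. Like the original theorem, this concerns exactly matched distributions. A guarantee for approximately matched models would need quantitative versions of both steps.

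\appendix
\section{Appendix}

\subsection{Related Work}

\paragraph{Block Identifiability from Changing Distributions.}
The closest predecessors of Theorem~\ref{thm:main} are the subspace identifiability results of \citet[Theorem~1]{li2023}, \citet[Theorem~4.1]{zheng2023} and \citet[Theorem~1]{sun2024}. They use the same matrix, built from $n+1$ values of a single auxiliary variable. \citet{wendong2023} use it for interventions on blocks of causally related variables, requiring invertibility almost everywhere and allowing $C^1$ mixing. More recently, \citet{acarturk2026} obtain block identifiability under a rank condition, again through the block structure of a Jacobian.

\paragraph{Likelihood Ratios and Connectedness.}
Proposition~\ref{prop:ratio} is a continuous version of the classical fact that a sufficient statistic determines likelihood ratios \citep{lehmann1950}. Such ratios underlie contrastive methods for non-linear ICA and subspace estimation \citep{hyvarinen2016,hyvarinen2019,sasaki2022}. For Gaussian content variables, \citet{smith2026} also cancels a nuisance factor without assuming that it has a density. Connectedness is used by \citet{lachapelle2023} and \citet{matthes2025} to pass from local to global disentanglement, and the latter work explicitly with connected slices. In those papers the local statement is first obtained by differentiation. Our contribution is to apply connectedness directly to the likelihood ratios, which removes that local stage.

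\subsection{Proof of Proposition 1 (Proportional Likelihoods)}\label{app:prop}

\begin{proof}
Let $\nu$ be the image of $\mathrm{Leb}\otimes Q$ under $g$, and define $\hat\nu$ likewise. Matching says that $\mu_u=p_u(c)\,\nu=\hat p_u(\hat c)\,\hat\nu$. Hence
\[
p_u(c)\,\hat p_w(\hat c)\,\nu=\hat p_u(\hat c)\,\hat p_w(\hat c)\,\hat\nu=p_w(c)\,\hat p_u(\hat c)\,\nu .
\]
As $\nu$ is $\sigma$-finite, \eqref{eq:ratio} holds $\nu$-almost everywhere. Both sides are continuous and $\nu$ has full support, so it holds everywhere.
\end{proof}

\subsection{Proof of Theorem 1 (Block-wise Identifiability)}\label{app:thm}

\begin{proof}
By Assumption~2, $Q$ and every $\mu_u$ have full support. With Assumptions 1, 3 and 4, Proposition~\ref{prop:ratio} therefore applies.

\medskip\noindent
\textbf{Step 1: Each estimated slice lies in a true slice.}
Fix a word $w$. The open set $\{\hat p_w(\hat c)>0\}$ carries $\mu_w$, so it is dense in $\X$. Its points $x$ with $c(x)\in C_i$ are then dense as well. Take such an $x$, put $b=c(x)$ and $y=\hat c(x)$, and let $u_0,\dots,u_n$ be the words that Assumption~5 provides at $b$. Near $b$, define
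\[
T=\bigl(\log(p_{u_1}/p_{u_0}),\dots,\log(p_{u_n}/p_{u_0})\bigr).
\]
By~\eqref{eq:ratio}, on the set $K=c(\hat F_y)$ each $p_u$ equals $p_w$ times the constant $\hat p_u(y)/\hat p_w(y)$. So $T=T(b)$ at all points of $K$ near $b$. But Assumptions 3--5 give
\[
T(b+v)-T(b)=M(b)\,v+o(|v|)\ne0\qquad\text{for all small }v\ne0.
\]
Thus $b$ is isolated in $K$. As a continuous image of $\hat Z$, the set $K$ is connected, so $K=\{b\}$.

We have shown that $c(\hat g(y,\hat z))=c(\hat g(y,\hat z'))$ for all $\hat z,\hat z'$ and a dense set of $y$. By continuity this holds for every $y$. Calling the common value $h_i(y)$, we obtain $c=h_i(\hat c)$, that is, $\hat F_y\subseteq F_{h_i(y)}$.

\medskip\noindent
\textbf{Step 2: The two slices are equal.}
Both are closed connected submanifolds of $\X$ of dimension $\dim\X-n$. By the inverse function theorem, applied to the inclusion, $\hat F_y$ is open in $F_{h_i(y)}$. It is also closed and nonempty, so $\hat F_y=F_{h_i(y)}$. The estimated slices are disjoint, so $h_i$ is injective. They cover $\X$, so $h_i$ is surjective.
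\end{proof}

For any fixed $z_0,\hat z_0$, we have $h_i=c\circ\hat g(\cdot,\hat z_0)$ and $h_i^{-1}=\hat c\circ g(\cdot,z_0)$. Thus $h_i$ is a diffeomorphism. It depends only on $g$ and $\hat g$, so the same map serves in every context.

\subsection{Extended Discussions}

\subsubsection{Comparison with the Jacobian Proof}

The proof of \citet{wang2025} differentiates the change-of-variables formula for $g^{-1}\circ\hat g$, including its log-determinant. It stops once a block of the full-rank Jacobian is shown to vanish. The second derivatives can be avoided by subtracting log densities first. Even in that shortest form, the Jacobian route must
\begin{enumerate}
\item[(a)] change variables and cancel the determinant between words;
\item[(b)] differentiate the resulting identity through the unknown map;
\item[(c)] solve a linear system to obtain $\partial c/\partial\hat z=0$;
\item[(d)] extend this over the exceptional set and integrate along slices to obtain $h_i$;
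\item[(e)] deduce local invertibility of $h_i$ from the block-triangular Jacobian;
\item[(f)] prove global invertibility.
\end{enumerate}
Item (f) needs an argument, since a locally invertible map of $\R^2$, such as the complex exponential, need not be injective.

In our proof, one identity between measures replaces (a). An isolated point of a connected set, followed by a limit, replaces (b)--(d). Step~2 replaces (e) and (f) together. The only derivative computed is $M(b)$, which is already part of the hypothesis. Corollary~\ref{cor:homeo} confirms that the Jacobian computation has been removed, since it applies when $g^{-1}\circ\hat g$ has no Jacobian.

\subsubsection{Applicability}\label{app:readings}

The original statement admits two further readings, and the proof covers both.

\paragraph{Additive Noise.}
\citet{wang2025} refer to \citet{khemakhem2020} for the removal of noise, and we recall that reduction. Suppose that $x_t=f(s_t)+\epsilon_t$ and $\hat x_t=\hat f(\hat s_t)+\hat\epsilon_t$, where $f,\hat f$ are diffeomorphisms onto the same submanifold of a Euclidean space. Suppose also that the noises are independent of the states and share a law whose characteristic function vanishes only on a null set. Dividing by this function shows that $f(s_t)$ and $\hat f(\hat s_t)$ have conditional characteristic functions that agree almost everywhere, hence everywhere by continuity. The noise-free models therefore match, and Theorem~\ref{thm:main} applies with $E$ a point.

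\paragraph{Marginal Positivity.}
Suppose that only the marginal density of $s_t$ is positive almost everywhere, while matching and the other assumptions hold in every context. Let $V\subseteq\X$ be nonempty and open. It has positive marginal probability, so $\mu_w(V)>0$ for some context and word $w$. The corresponding transition density is continuous, so it is positive at all states of some box $W=\hat g(A\times B)\subseteq V$, with $A,B$ nonempty and open and $B$ connected. Then $\nu$ and $\mu_w$ give positive mass to every nonempty open subset of $W$.

Consequently \eqref{eq:ratio} holds on $W$. Step~1, with $\hat g(\{y\}\times B)$ in place of $\hat F_y$, shows that $c\circ\hat g$ does not depend on $\hat z$ in $A\times B$. Since $V$ was arbitrary, the continuous derivative of $c\circ\hat g$ in $\hat z$ vanishes on a dense set, and so everywhere. As $\hat Z$ is connected, $c$ is constant on each estimated slice. Step~2 is unchanged.

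\subsection{Extended Results}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:homeo}]
Proposition~\ref{prop:ratio} and Step~1 use only that $g$ and $\hat g$ are homeomorphisms. For Step~2 we use Brouwer's invariance of domain: a continuous injection from an open subset of $\R^k$ into $\R^k$ has open image \citep[Section~2.B]{hatcher2002}. It implies that homeomorphic manifolds have equal dimension. Since $\R^n\times Z$ and $\R^n\times\hat Z$ are homeomorphic, $\dim Z=\dim\hat Z$. Applied in charts to the inclusion $\hat F_y\subseteq F_{h_i(y)}$, it then shows that $\hat F_y$ is open in $F_{h_i(y)}$. The rest of Step~2 is unchanged.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tasks}]
For each $i$, take the context with $l_j=l_{j,0}$ for all $j\ne i$, and restrict $l_i$ to the words $l_{i,0},\dots,l_{i,n_i}$. The models match on these tasks, so Theorem~\ref{thm:main} gives $c_i=h_i(\hat c_i)$ with $h_i$ invertible. The estimated model is the same for every $i$.
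\end{proof}

\end{document}
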